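# Worst-case rank-one fine-tuning of two-layer networks: algorithms and limits via squared labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained network that differs from the target by a rank-one update is expected to be easy to adapt. Dayi and Chen proved this for two-layer networks with Gaussian inputs, when the pre-trained features are separated and the update is orthogonal to them, with coefficients of equal size and random signs. They conjectured that tractability survives worst-case coefficients, and asked for general algorithms and lower bounds. We answer these questions with one spectral algorithm, whose sample size is linear in the dimension and which needs neither separation nor randomness. For every Lipschitz or polynomial activation, at fixed accuracy and bounded update size, its cost is polynomial in the width $k$. For ReLU it is fully polynomial at every update size. If the ReLU coefficients have unequal sizes, with ratio $\kappa$, the cost grows by a power of $\min\{\kappa,2^{\sqrt k}\}$. Statistical query lower bounds show that this factor is needed, and that queries linear in the label fail already for $\kappa=1$.

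## 1 Introduction

Large models are usually built in two stages: generic pre-training, then adaptation to a downstream task. Low-rank adaptation (LoRA) [1] keeps the second stage cheap by restricting the change in a weight matrix $W\in\mathbb R^{k\times d}$ to small rank. At rank one, the adapted matrix is
$$W+cu^\top,\qquad c\in\mathbb R^k,\quad u\in\mathbb S^{d-1}.$$
A basic question is how much computation is saved by knowing $W$.

Two-layer networks with Gaussian inputs are a natural test case, because learning them from scratch is expensive. For a signed combination of $k$ ReLUs and error $\varepsilon$, the algorithms of Diakonikolas and Kane [2] and Chen *et al.* [3] take time $(dk/\varepsilon)^{O(k)}$ and $\mathrm{poly}(d)\,k^{\mathrm{poly}(k/\varepsilon)}$. Even for one neuron, online SGD needs a power of $d$ that grows with the *information exponent*, the first positive degree in the Hermite expansion of the activation [4].

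Dayi and Chen [5] showed that a pre-trained $W$ can remove these costs. In their model $u$ is orthogonal to the rows of $W$, and the $c_i=\pm\gamma$ have independent random signs. They prove that online SGD finds $u$ in $\tilde O(d)\,\mathrm{poly}(k/\varepsilon)$ steps in two regimes: orthonormal rows with $\gamma$ a small constant, and angularly separated rows with $\gamma=k^{-1/2}$. Their assumptions prevent cancellations between neurons. They conjecture that *fine-tuning remains tractable for worst-case $c$*. They also leave open how generally moment methods apply, whether they can use a number of samples linear in $d$, and what the worst-case lower bounds are [5, Sec. 1.2 and Remark 1].

We settle these algorithmic questions in their rank-one orthogonal model, with three **main contributions**:

- First, we prove tractability for all signs and all pre-trained features, including repeated ones. For any fixed Lipschitz or polynomial activation, fixed accuracy and bounded $\gamma$, polynomial time and $d\cdot\mathrm{poly}(k)$ samples suffice (Prop. 2).

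- Second, for ReLU we obtain $d\cdot\mathrm{poly}(k/\varepsilon)$ at every $\gamma$. We also allow arbitrary real coefficients. If $\kappa$ is the ratio of the largest to the smallest non-zero $|c_i|$, the extra factor is a power of $\min\{\kappa,2^{\sqrt k}\}$ (Prop. 3).

- Third, we show that two features of the ReLU result are necessary for statistical query algorithms. Queries linear in the label need exponential precision even when all $c_i$ are equal (Prop. 4). General queries must pay a power of $\min\{\kappa,2^{\sqrt k}\}$ (Prop. 5).

**Additional related work.** ReLU networks with positive output weights can be learned from scratch in polynomial time [6, 7]. Our difficulty comes from signed weights. Boursier and Flammarion [8] study a different fine-tuning problem, in which one neuron is added to a network with unit output weights.

Transforming labels before a spectral step is a standard device, whose power is described by the generative exponent of Damian *et al.* [9]. It gives sample complexity linear in $d$ for a fixed piecewise linear target [10], with constants that depend on the target. Our task is to control such constants as the width grows. Nwemadji *et al.* [11] square the labels in a single-index model of LoRA, and show that changing the pre-activation variance creates Hermite components of degree at most two. Lemma 3 uses both effects quantitatively. The trace inequality in Lemma 1 is a form of Vybíral's variant of the Schur product theorem [12].

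Prop. 4 modifies the alternating planar network of Diakonikolas *et al.* [13]. Prop. 5 is related to the periodic hard instances of [14, 15], which rely on biases. Its proof uses the likelihood expansion of [9] and, as in [16], a uniformly random hidden direction.

## 2 Setting

The learner knows the activation $\sigma$ and unit vectors $w_1,\dots,w_k\in\mathbb R^d$, the pre-trained features. The teacher is
$$f(x)=\sum_{i=1}^k\lambda_i\,\sigma(v_i\cdot x),\qquad v_i=\frac{w_i+c_iu}{\sqrt{1+c_i^2}},\qquad \sum_i|\lambda_i|\le1. \tag{1}$$
Here $\lambda,c\in\mathbb R^k$ are unknown, and $u$ is an unknown unit vector orthogonal to every $w_i$. The normalization of $v_i$ can be absorbed into $\lambda_i$ for ReLU, and into $\sigma$ when all $|c_i|$ are equal. The model of [5] with scale $\xi$ has $|c_i|=\gamma=\xi/\sqrt k$.

Samples are i.i.d. pairs $(x,y)$ with $x\sim\mathcal N(0,I_d)$. The label $y$ is $f(x)$ plus independent centered Gaussian noise of variance at most one, possibly zero. We assume that $\sigma$ is locally Lipschitz and that $\sigma'$ grows at most polynomially.

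For functions, $\|\cdot\|$ is the Gaussian $L^2$ norm. The letter $C$ denotes a large constant that depends only on $\sigma$ and may change from line to line. Running times count arithmetic operations and evaluations of $\sigma$.

### 2.1 Conditional Hermite coefficients

Let $z$ be the projection of $x$ on the span of the $w_i$. Let $x_\perp=\Pi x=x-z$ and $t=u\cdot x$. Then $t$ is a standard Gaussian independent of $z$, and $f(x)=F(z,t)$ for a function $F$ that does not involve $u$. The part of the teacher that $z$ cannot predict has squared norm
$$V=\mathbb E_z\operatorname{Var}_tF(z,t).$$
Neurons may cancel, and when $V=0$ the direction $u$ is not identifiable.

Write $\mathrm{He}_j$ for the Hermite polynomials, $h_j=\mathrm{He}_j/\sqrt{j!}$, and $\sigma=\sum_\ell\sigma_\ell h_\ell$. Define
$$H_{p,j}(z)=\mathbb E_t\big[F(z,t)^p\,\mathrm{He}_j(t)\big],\qquad S=\max_{p,j\in\{1,2\}}\|H_{p,j}\|.$$
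We call $S$ the *signal*. For any bounded $\psi$ and $p\in\{1,2\}$, independence gives
$$\mathbb E[\psi(z)y^px_\perp]=\mathbb E[\psi H_{p,1}]\,u,\qquad
\mathbb E[\psi(z)y^p(x_\perp x_\perp^\top-\Pi)]=\mathbb E[\psi H_{p,2}]\,uu^\top. \tag{2}$$

### 2.2 A gated spectral algorithm

The algorithm has two integer parameters $M$ and $M'$. Write $[\cdot]_M$ for clipping to $[-M,M]$. Partition $[-M,M)^2$ into squares of side $1/M$. A *gate* is the indicator that $(w_i\cdot x,\,w_{i'}\cdot x)$ lies in one given square, for some $i,i'\le k$.

- *Spectral step.* For each gate $\psi$ and $p\in\{1,2\}$, compute the empirical versions of both statistics in (2), with $[y^p]_{M'}$ in place of $y^p$. Take the one of largest operator norm, and let $\hat u$ be its leading left singular vector.

- *Regression step.* On fresh samples, fit $[y]_M$ by least squares on the features $[\sigma(\alpha\,w_i\cdot x+\beta\,\hat u\cdot x+b)]_M$. Here $\alpha,\beta\in[-1,1]$ and $b\in[-M,M]$ are multiples of $1/M$, and the coefficient vector has $\ell_1$ norm at most one. Return the fit $\hat f$.

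Fix $\varepsilon,\delta\in(0,1/2)$. We say that fine-tuning has **cost $K$** if, for suitable $M$ and $M'$, the following hold.

1. The algorithm uses at most $(d+\log(1/\delta))K^C$ samples, and time polynomial in this quantity.
2. With probability at least $1-\delta$, we have $\|\hat f-f\|\le\varepsilon$, and also $\min_\pm|\hat u\pm u|\le\varepsilon$ if $V>\varepsilon^2/4$.

## 3 Main results

### 3.1 From signal to sample complexity

**Proposition 1.** *Let $\eta\in(0,1/2)$, and suppose that $V\le\varepsilon^2/4$ or $S\ge\eta$. Then fine-tuning has cost $k/(\eta\varepsilon)$.*

Gates on two features suffice because $F^2$ is a sum of terms involving two neurons each. The proof is in App. A. It remains to bound $V$ in terms of $S$, uniformly over all cancellations in the teacher.

### 3.2 General activation functions

**Proposition 2 (Worst-case signs and features).** *Suppose that $|c_i|=\gamma$ for all $i$. For every integer $L\ge1$,*
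$$V\le 2k(1+\gamma^2)^LS^2+\sum_{\ell>L}\sigma_\ell^2. \tag{3}$$
*Hence, if $\sum_{\ell>L}\sigma_\ell^2\le\varepsilon^2/8$, fine-tuning has cost $k(1+\gamma^2)^L/\varepsilon$. For orthonormal features, this cost is achieved with $L$ depending only on $\sigma$.*

*Remark 1.* The degree $L$ does not depend on $k$ or $d$, so the information exponent never enters the power of $d$. For $\gamma=O(1)$, the cost is also polynomial in $1/\varepsilon$ whenever the Hermite coefficients decay geometrically, as they do for polynomials and $\mathrm{erf}$. The proof is in App. B.

### 3.3 ReLU activation

For ReLU, $L$ grows as a power of $1/\varepsilon$, so Prop. 2 gives a cost exponential in that power. Squared labels remove this loss. Let $\kappa$ be the ratio of the largest to the smallest non-zero $|c_i|$, with $\kappa=1$ if $c=0$, and set
$$\Lambda=\min\{\kappa,\,2^{\sqrt k}\}.$$

**Proposition 3 (Arbitrary rank-one updates).** *Let $\sigma(s)=\max\{s,0\}$. Every teacher of the form (1) satisfies*
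$$V^3\le Ck^2\Lambda^C\,S^{1/18}. \tag{4}$$
*Hence fine-tuning has cost $k\Lambda/\varepsilon$. In particular, at constant confidence:*

- *if all $|c_i|$ are equal, $d\cdot\mathrm{poly}(k/\varepsilon)$ samples and polynomial time suffice, whatever their common value;*
- *for every $c\in\mathbb R^k$, $d\cdot2^{O(\sqrt k)}\mathrm{poly}(1/\varepsilon)$ samples and time $2^{O(\sqrt k)}\mathrm{poly}(d/\varepsilon)$ suffice.*

The proof, in App. C, has three steps.

**(a) Lowering the variance of $z$.** Each $H_{p,j}$ is close to a short sum of plane waves. For such a sum, the norm at any smaller input variance is controlled by the norm at unit variance, with no dependence on the dimension. This holds although a small $z$ may essentially never be observed.

**(b) Raising the variance of $t$.** By homogeneity, shrinking $z$ is the same as dilating $t$. A small signal therefore forces the first two Hermite coefficients of $F$ and $F^2$ to be small over a long range of variances of $t$.

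**(c) Counting kinks.** A function with this property must either be nearly constant or oscillate at every scale in the range. With only $k$ kinks, it cannot have $\sqrt k$ kinks in each of more than $\sqrt k$ octaves. When $\kappa$ is moderate, all kinks lie in a moderate range and the oscillation stops earlier.

### 3.4 Lower bounds

A statistical query [17] is a measurable function $\phi(x,y)\in[-1,1]$. An oracle with tolerance $\tau$ returns $\mathbb E\phi$ up to an adversarial error $\tau$, which models about $\tau^{-2}$ samples. A *correlational* query has the form $y\psi(x)$ with $\|\psi\|\le1$.

In both results below, $\sigma$ is ReLU and the learner is told everything except $u$. It must succeed with probability at least $1/2$ for every $u$.

**Proposition 4 (Correlational queries fail).** *For even $k\ge C$ and $d\ge Ck$, there is an instance with all $c_i=1$ on which reaching error $k^{-5}$ takes at least $e^{d/C}$ correlational queries of tolerance $e^{-k/9}$.*

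**Proposition 5 (The factor $\Lambda$ is needed).** *For integers $n\ge C$ and $d\ge Cn$, there is an instance with $k=8n^2+3$ and $\kappa\le e^{3n}$ on which reaching error $1/(Cn^3)$ takes at least $e^{d/C}$ statistical queries of tolerance $e^{-n/3}$.*

*Remark 2.* Given bounds on $k$ and $\kappa$ with $\Lambda$ large, take $n$ of order $\log\Lambda$ and pad with units having $\lambda_i=c_i=0$. Prop. 5 then requires tolerance $\Lambda^{-\Omega(1)}$ or exponentially many queries. This matches Prop. 3 up to the constant in the exponent. The bound holds with or without label noise. It does not conflict with the noise-free query algorithm of [18], which needs a finite class. Both proofs are in App. D.

**Discussion.** For ReLU networks, the worst-case difficulty of rank-one fine-tuning is set by the spread of the update coefficients. Their signs and the geometry of the features cost only polynomial factors. We have not optimized the exponents, which are much larger than those of [5]. We also do not prove that SGD converges. Population gradients of the square loss are correlational, so Prop. 4 is an obstacle to such a result for general features. Prop. 5 concerns statistical queries, which lattice methods can beat on some nearly noiseless problems [19]. Updates of higher rank, and updates not orthogonal to the features, are not covered here.

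## A Analysis of the algorithm: proof of Prop. 1

Take $M=\lceil C_0(\eta\varepsilon)^{-2}\rceil$ with $C_0$ large. Since $|v_i|=1$ and $\sum|\lambda_i|\le1$, every fixed moment of $y$ is at most $C$. In particular $S\le C$.

**A gate that detects the signal.** Suppose that $H=H_{p,j}$ has $\|H\|\ge\eta$. Expanding $F^p$ writes $H$ as a combination, with coefficients of absolute sum at most one, of functions $\Phi(w_i\cdot z,w_{i'}\cdot z)$ satisfying
$$|\Phi(s)|+|\nabla\Phi(s)|\le C(1+|s|)^C.$$
Pairing this expansion with $H$ shows that one of them has $|\mathbb E[H\Phi]|\ge\eta^2$.

Replace $\Phi$ by its central value on each square, and by zero outside $[-M,M)^2$. This changes it by at most $C/M$ in $L^2$, so the correlation with $H$ remains at least $\eta^2/2$. The new function combines $4M^4$ gates with coefficients at most $CM^C$. Thus some gate has
$$|\mathbb E[\psi H]|\ge\eta':=M^{-C'}$$
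for a constant $C'$.

**Spectral step.** Set $M'=\lceil M^2/\eta'\rceil$. Since $\|y^p-[y^p]_{M'}\|\le C/M'$, clipping moves each statistic in (2) by at most $\eta'/M$ in operator norm.

Tested against a fixed unit vector, each clipped summand has sub-exponential norm at most $CM'$. Apply Bernstein's inequality [20, Ch. 2], with a union bound over a $1/4$-net of size $9^d$ and over the at most $16k^2M^4$ statistics. With $N\ge d+\log(kM/\delta)$ samples and probability $1-\delta/2$, all sampling errors are at most
$$CM'\sqrt{(d+\log(kM/\delta))/N}.$$
This is at most $\eta'/M$ for $N=(d+\log(k/\delta))M^C$.

Every empirical statistic is then within $2\eta'/M$ of a vector or matrix with range in $\mathbb Ru$. If $S\ge\eta$, the largest has norm at least $\eta'/2$. The component of $\hat u$ orthogonal to $u$ is therefore at most $4/M$.

**Regression step.** The feasible set contains a function within $0.6\,\varepsilon$ of $f$, for one of two reasons.

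- If $S\ge\eta$, each $\sigma(v_i\cdot x)$ is within $C/M$ of a feature with $b=0$.
- If $V\le\varepsilon^2/4$, then $f$ is within $\varepsilon/2$ of $\mathbb E_{t'}F(z,t')$. This is a signed mixture, of total mass at most one, of units with $\beta=0$ and bias $|b|\le|t'|$. Dropping $|t'|>M$, rounding and clipping change it by at most $C/M$.

By Hoeffding's inequality, $M^C\log(k/\delta)$ fresh samples estimate all inner products among the features and $[y]_M$ to accuracy $\varepsilon^2/100$, with probability $1-\delta/2$. Replacing $[y]_M$ by $y$ changes its inner product with a feature by at most $M\cdot\mathbb E|y|^3/M^2\le C/M$.

Because of the $\ell_1$ constraint, the empirical objective at every feasible $g$ is thus within $\varepsilon^2/10$ of $\|g-f\|^2$, up to a common additive constant. Any $\varepsilon^2/10$-approximate minimizer has squared error at most $(0.36+0.3)\varepsilon^2<\varepsilon^2$. It is found by solving a convex program with $kM^C$ variables. ∎

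## B General activations: proof of Prop. 2

### B.1 A trace inequality

**Lemma 1.**

(i) *For unit vectors $w_1,\dots,w_k$, reals $\alpha_i$ and integers $m,r\ge0$,*
$$\Big|\sum_i\alpha_iw_i^{\otimes m}\Big|^2\le k\,\Big|\sum_i\alpha_iw_i^{\otimes(m+2r)}\Big|^2.$$

(ii) *If $G(z)=\sum_{l=1}^m\alpha_le^{\mathrm i\xi_l\cdot z}$, then $\|G(s\,\cdot)\|^2\le m\|G\|^2$ for all $s\in[0,1]$.*

*Proof.* An operator $A$ of finite rank satisfies $|\operatorname{tr}A|^2\le\operatorname{rank}(A)\|A\|_{\rm HS}^2$, by Cauchy–Schwarz on its singular values.

For (i), fix a multi-index $I$ of order $m$. Let $A=\sum_i\alpha_i(w_i^{\otimes m})_I\,\phi_i\phi_i^\top$ with $\phi_i=w_i^{\otimes r}$. Its rank is at most $k$, and its trace is entry $I$ of the tensor on the left. Sum the inequality over $I$.

For (ii), let $Z,Z'$ be independent $\mathcal N(0,\frac{1-s^2}2I)$. For fixed $z$, the kernel $G(sz+Z-Z')$ defines an operator on $L^2(Z)$ of rank at most $m$ and trace $G(sz)$. Hence
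$$|G(sz)|^2\le m\,\mathbb E|G(sz+Z-Z')|^2.$$
Average over $z$, and note that $sz+Z-Z'$ is standard Gaussian. ∎

### B.2 Comparing Hermite levels

Write $c_i=\gamma\chi_i$ with $\chi_i=\pm1$. For $a^2+b^2=1$, the addition formula reads
$$h_\ell(as+bt)=\sum_{j=0}^\ell\binom\ell j^{1/2}a^{\ell-j}b^j\,h_{\ell-j}(s)h_j(t).$$
Also $\mathbb E[h_m(w\cdot z)h_m(w'\cdot z)]=(w\cdot w')^m$ for unit $w,w'$. The component of $F$ of degree $\ell-j$ in $z$ and degree $j$ in $t$ therefore has squared norm
$$E_{\ell,j}=\frac{\sigma_\ell^2}{(1+\gamma^2)^\ell}\binom\ell j\gamma^{2j}\,\Big|\sum_i\lambda_i\chi_i^j\,w_i^{\otimes(\ell-j)}\Big|^2. \tag{5}$$
By orthogonality,
$$V=\sum_\ell\sum_{j\ge1}E_{\ell,j},\qquad\|H_{1,1}\|^2=\sum_\ell E_{\ell,1},\qquad\|H_{1,2}\|^2=2\sum_\ell E_{\ell,2}.$$

For $j\ge1$, let $j_0\in\{1,2\}$ have the parity of $j$, so that $\chi_i^j=\chi_i^{j_0}$. Lemma 1(i) and $\binom\ell j\le\binom\ell{j_0}\binom{\ell-j_0}{j-j_0}$ give
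$$E_{\ell,j}\le k\binom{\ell-j_0}{j-j_0}\gamma^{2(j-j_0)}E_{\ell,j_0}.$$
Summing over $j$,
$$\sum_{j\ge1}E_{\ell,j}\le k(1+\gamma^2)^\ell(E_{\ell,1}+E_{\ell,2}).$$
Use this for $\ell\le L$. For $\ell>L$, use $\sum_jE_{\ell,j}\le\sigma_\ell^2$, which holds because the tensors in (5) have norm at most one. This proves (3). The stated cost follows from Prop. 1 with $\eta^2=\varepsilon^2/(16k(1+\gamma^2)^L)$.

Now let the features be orthonormal. If $\sigma$ is affine, take $L=1$ above. Otherwise fix $L\ge2$ with $\sigma_L\ne0$. Then
$$S^2\ge E_{L,1}=L\sigma_L^2\gamma^2(1+\gamma^2)^{-L}\sum_i\lambda_i^2.$$
The Gaussian Poincaré inequality gives $V\le\mathbb E(\partial_tF)^2\le Ck\gamma^2\sum_i\lambda_i^2$. So $V\le Ck(1+\gamma^2)^LS^2$, and Prop. 1 applies again. ∎

## C ReLU activation: proof of Prop. 3

Put $B(z)=1+\max_i|w_i\cdot z|$. Every fixed moment of $B$ is at most $Ck$.

### C.1 Lowering the variance of the pre-trained coordinates

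**Lemma 2.** *Let $H^*(z)=\max_{p,j\in\{1,2\}}\sup_{0\le s\le1}|H_{p,j}(sz)|$. Then $\|H^*\|\le CkS^{1/18}$.*

*Proof.* Let $M\ge3$ be an integer and $P=\log M$. Let $\bar\sigma$ be the $4P$-periodic function equal to $\sigma$ on $[-2P,P]$ and to $2P-r$ for $r\in[P,2P]$. It is continuous, and its second derivative has total variation $4$ per period. So its $m$-th Fourier coefficient has modulus at most $P/m^2$ for $m\neq0$.

The partial Fourier sum $\tilde\sigma$ over $|m|\le M$ therefore satisfies
$$\sup|\bar\sigma-\tilde\sigma|\le2P/M,\qquad\int_{-2P}^{2P}|\bar\sigma-\tilde\sigma|^2\le3(P/M)^3.$$
The integral of the fourth power over a period is then at most $12(P/M)^5$. The periodized standard Gaussian density is bounded, and $|\sigma(r)-\bar\sigma(r)|\le|r|\mathbf 1_{|r|>P}$. It follows that
$$\|\sigma-\tilde\sigma\|_{L^4(\mathcal N(0,1))}\le CM^{-9/8},\qquad
\sup_{v\le1}\|\sigma-\tilde\sigma\|_{L^4(\mathcal N(0,v))}\le CM^{-1/2}. \tag{6}$$

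Fix $H=H_{p,j}$, and define $\tilde H$ in the same way with $\tilde\sigma$ in place of $\sigma$. At input $(sz,t)$, each pre-activation has variance at most one, with equality when $s=1$. By (6) and Cauchy–Schwarz,
$$\|H-\tilde H\|\le CM^{-9/8},\qquad\|H(s\,\cdot)-\tilde H(s\,\cdot)\|\le CM^{-1/2}.$$
The function $\tilde H$ is a sum of at most $(3kM)^2$ plane waves in $z$. Lemma 1(ii) gives
$$\|H(s\,\cdot)\|\le3kM\big(S+CM^{-9/8}\big)+CM^{-1/2}\le Ck\big(MS+M^{-1/8}\big).$$
Taking $M=3\lceil S^{-8/9}\rceil$ yields $\|H(s\,\cdot)\|\le CkS^{1/9}$ for every $s\in[0,1]$.

Finally, $|F(sz,t)|\le B+|t|$ and $|\partial_sF(sz,t)|\le B$. So $s\mapsto H(sz)$ is $CB^2$-Lipschitz on $[0,1]$. Bounding the supremum by the sum over the grid $\{1/J,\dots,1\}$ gives
$$\|H^*\|\le Ck/J+CJkS^{1/9}.$$
Take $J=\lceil S^{-1/18}\rceil$. If $S=0$, let $M$ and then $J$ tend to infinity instead. ∎

### C.2 An interval without kinks creates signal

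**Lemma 3.** *There is an absolute constant $C_1\ge2$ with the following property. Let $g:\mathbb R\to\mathbb R$ be $1$-Lipschitz, $n\ge1$ an integer, and $T\ge C_1n$. Suppose that $g$ is affine on an interval $I\subset[T/2,T]$ of length $T/(2n)$. Then*
$$\operatorname{Var}g(t)\le C_1^n\,(1+|g(0)|)\,T^2D,\qquad
D=\max_{p,j\in\{1,2\}}\ \sup_{1\le\tau\le T}\big|\mathbb E[g(\tau t)^p\mathrm{He}_j(t)]\big|.$$

*Proof.* **Moments at all scales.** Let $\mu_p=\mathbb Eg(t)^p$. Differentiating the Gaussian density gives
$$\tau\frac{d}{d\tau}\mathbb E g(\tau t)^p=\mathbb E[g(\tau t)^p\mathrm{He}_2(t)].$$
Thus $|\mathbb Eg(\tau t)^p-\mu_p|\le D\log T$ for $1\le\tau\le T$. In this range,
$$\big|\mathbb E[(g(\tau t)^p-\mu_p)\,t^i]\big|\le D(1+\log T),\qquad i=0,1,2. \tag{7}$$

**A window where $g$ is nearly constant.** Let $a$ be the value of $g$ at an endpoint of $I$ that maximizes $|g-\mu_1|$. On the quarter of $I$ next to this endpoint, $|g-a|\le|a-\mu_1|/2$. Let $\tau_0$ be the midpoint of that quarter, and set $G(r)=g(\tau_0r)$ and $\Delta=1/(16n)$. Then
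$$|G(r)-a|\le|a-\mu_1|/2\qquad\text{for }|r-1|\le\Delta. \tag{8}$$
Applying (7) with $\tau=\tau_0/\sqrt{2l}$ and changing variables gives
$$\Big|\int(G^p-\mu_p)\,r^ie^{-lr^2}dr\Big|\le2D(1+\log T),\qquad i\le2,\quad1\le l\le\tau_0^2/2. \tag{9}$$

**A test function.** Let $m\ge3$ be odd. Set $U(y)=\mathsf T_m(y)/(my)$, where $\mathsf T_m$ is the Chebyshev polynomial. This is a polynomial of degree $m-1$. On $[-1,1]$ we have $|\mathsf T_m(y)|=|\sin(m\arcsin y)|$, so
$$|U(y)|\le\min\{1,1/(m|y|)\},\qquad |U(y)|\ge2/\pi\ \text{ for }|y|\le1/m.$$
With $\omega=e^{-r^2}$ and $\omega_0=1/e$, define $R=R_1-R_2$, where
$$R_1=\Delta^2(r+1)^2\,\omega^2\,U(\omega-\omega_0)^4,\qquad
R_2=\frac{\omega}{\omega_0}(\omega-\omega_0)^2\,U(\omega-\omega_0)^4.$$
We need three properties of $R$.

*Sign.* We have
$$\frac{(\omega-\omega_0)^2}{\omega\omega_0}=4\sinh^2\frac{r^2-1}2\ge(r-1)^2(r+1)^2.$$
Hence $R\le0$ whenever $|r-1|\ge\Delta$.

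*Mass.* If $|r-1|\le1/m$ then $|\omega-\omega_0|\le1/m$, so $\int R_1\ge\Delta^2/(Cm)$. On the other hand,
$$R_2\le C\omega\,m^{-2}\min\{1,(m|\omega-\omega_0|)^{-2}\},\qquad |\omega-\omega_0|\ge\min\{||r|-1|,1\}/C.$$
So $\int R_2\le C/m^3$. We can therefore fix an odd $m\le Cn$ such that
$$\int R\ge\frac12\int R_1\ge\frac1{Cn^3}.$$

*Coefficients.* The coefficients of $\mathsf T_m$ have absolute sum at most $3^m$. So $R$ is a combination of the functions $r^ie^{-lr^2}$ with $i\le2$ and $1\le l\le4m$, with coefficients of absolute sum at most $C^n$. For $C_1$ large we have $4m\le\tau_0^2/2$, so (9) applies to each of them.

**Conclusion.** By (8) and the sign and mass properties,
$$\int(G-a)^2R\le\tfrac14(a-\mu_1)^2\int R_1\le\tfrac12(a-\mu_1)^2\int R.$$
Expanding the square and using (9) instead gives
$$\int(G-a)^2R\ge\big(\operatorname{Var}g(t)+(a-\mu_1)^2\big)\int R-C^n(1+2|a|)(1+\log T)D.$$
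Compare the two bounds, and use $|a|\le|g(0)|+T$ and $\int R\ge1/(Cn^3)$. ∎

### C.3 Completing the proof

Assume $V>0$. For fixed $z$, the function $g=F(z,\cdot)$ is Lipschitz with constant at most $\min\{1,\max_i|c_i|\}$. In particular $V\le\min\{1,\max_ic_i^2\}$. Its kinks lie among the at most $k$ points $-w_i\cdot z/c_i$ with $c_i\ne0$, and $1+|g(0)|\le B(z)$.

By homogeneity, $\mathbb E_t[g(\tau t)^p\mathrm{He}_j(t)]=\tau^pH_{p,j}(z/\tau)$. So whenever Lemma 3 applies,
$$\operatorname{Var}_tF(z,t)\le C_1^n\,B(z)\,T^4\,H^*(z). \tag{10}$$
We make two choices of $n$ and $T$, where $T$ may depend on $z$.

**Beyond the last kink.** Every non-zero $|c_i|$ is at least $\sqrt V/\kappa$, so all kinks have modulus at most $\kappa B/\sqrt V$. Take $n=1$ and $T=C_1\kappa B/\sqrt V$. Average (10) and apply Cauchy–Schwarz and Lemma 2:
$$V\le C\kappa^4V^{-2}\,\|B^5\|\,\|H^*\|\le C\kappa^4V^{-2}k^2S^{1/18}.$$

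**Between two kinks.** Take $n=\lfloor\sqrt k\rfloor+1$. For each $T=2^iC_1n$ with $1\le i\le n$, cut $[T/2,T]$ into $n$ equal parts. These $n^2>k$ intervals have disjoint interiors, so $g$ is affine on one of them. Averaging (10) with $T\le2^nC_1n$ gives
$$V^3\le V\le C^{\sqrt k}\,k^2S^{1/18}.$$

Together these prove (4). If $V>\varepsilon^2/4$, then $S\ge(\varepsilon/(k\Lambda))^C$, and Prop. 1 gives the cost. ∎

## D Lower bounds: proofs of Props. 4 and 5

### D.1 A common argument

Averaging a query over the label noise gives a query of the same type, so we may assume there is no noise. Fix $\lambda$, $c$ and features spanning at most two dimensions. Let $\mu$ be the uniform law of $u$ on the unit sphere orthogonal to them. Write $f_u$ for the teacher, $P_u$ for the law of a sample, and $\rho=u\cdot u'$. Averages over $u\in A$ are under $\mu$ conditioned on $A$.

**Lemma 4.** *Let $\tau\in(0,1)$ and $\beta_j\in[0,1]$ satisfy $\sum_{j\ge0}\beta_j6^{-j}\le\tau^2/2$. Suppose that each allowed query $\phi$ has a value $\phi_0$ such that, whenever $\mu(A)>0$,*
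$$\big|\mathbb E_{u\in A}\mathbb E_{P_u}\phi-\phi_0\big|^2\le\mathbb E_{u,u'\in A}\sum_j\beta_j|\rho|^j. \tag{11}$$
*If $d\ge C\log(2/\tau)$, then reaching error $\sqrt V/2$ takes at least $e^{d/C}$ queries of tolerance $\tau$.*

*Proof.* For fixed $u$ and $u'\sim\mu$, the density of $\rho$ is at most $\sqrt d\,(1-\rho^2)^{(d-5)/2}$. For large $d$ this gives
$$\mathbb E_{u'\sim\mu}\frac{\mathbf 1_{|\rho|>1/6}}{1-|\rho|}\le e^{-d/100}.$$
Splitting at $|\rho|=1/6$, the right side of (11) is at most $\tau^2/2+e^{-d/100}/\mu(A)$.

Apply this to the two sets $A=\{u:\pm(\mathbb E_{P_u}\phi-\phi_0)>\tau\}$. The answer $\phi_0$ is then valid for all $u$ outside a set of measure $4\tau^{-2}e^{-d/100}$.

Fix the learner's randomness, and let the oracle answer $\phi_0$ whenever that is valid. After $q$ queries, the output is one fixed function $\hat f$ for all $u$ outside a set of measure $4q\tau^{-2}e^{-d/100}$.

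Expanding in Hermite polynomials of $t$ gives $\|f_u-f_{u'}\|^2\ge2(1-|\rho|)V$. Any two teachers within $\sqrt V/2$ of $\hat f$ therefore have $|\rho|>1/6$, so such $u$ have measure at most $e^{-d/100}$. The success probability, averaged over $u$, is at most $(4q\tau^{-2}+1)e^{-d/100}$. ∎

### D.2 Equal coefficients: proof of Prop. 4

In the first coordinate plane, take
$$w_i=\big(\cos\tfrac{2\pi i}k,\sin\tfrac{2\pi i}k\big),\qquad\lambda_i=(-1)^i/k,\qquad c_i=1.$$
The entries of $w_i^{\otimes m}$ are trigonometric polynomials of degree at most $m$ in the angle. So $\sum_i\lambda_iw_i^{\otimes m}=0$ for $m<k/2$, and (5) gives $E_{\ell,j}=0$ for $\ell<k/2$.

With $\beta_j=\sum_\ell E_{\ell,j}$ we have $\mathbb E[f_uf_{u'}]=\sum_j\beta_j\rho^j$. For correlational queries, Cauchy–Schwarz then gives (11) with $\phi_0=0$. By (5) with $\gamma=1$,
$$\sum_j\beta_j6^{-j}\le\sum_{\ell\ge k/2}\sigma_\ell^2\,(7/12)^\ell\le e^{-k/4}.$$

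It remains to bound $V=\|f\|^2-\beta_0$. For ReLU and even $\ell\ge2$, we have $\sigma_\ell^2\ge\ell^{-5/2}/C$ [2, Lemma 3.1]. For $i\ne i'$, we have $0\le v_i\cdot v_{i'}\le\cos^2(\pi/k)$. Keeping only the degree $\ell=k^3$ gives
$$\|f\|^2\ge\sigma_\ell^2\sum_{i,i'}\lambda_i\lambda_{i'}(v_i\cdot v_{i'})^\ell\ge\sigma_\ell^2\big(1/k-e^{-\pi^2k}\big)\ge k^{-17/2}/C.$$
Since $\beta_0\le e^{-k/4}$, we get $\sqrt V/2\ge k^{-5}$ for large $k$. Apply Lemma 4 with $\tau=e^{-k/9}$. ∎

### D.3 Coefficients at many scales: proof of Prop. 5

**The teacher.** Let $r_j=(j+\frac14)/n$ for $j\in\mathbb Z$, and let $b_0=\tanh\frac1{2n}$. Let $I_j$ be the interval with center $\sinh r_j$ and half-length $b_0\cosh r_j$. The identity
$$\sinh r\pm\tanh\theta\,\cosh r=\frac{\sinh(r\pm\theta)}{\cosh\theta} \tag{12}$$
shows that the $I_j$ tile $\mathbb R$.

On each $I_j$, let $g_\infty$ be the tent equal to $1$ at the center and $0$ at the ends. Let $g$ keep the tents with $|j|\le2n^2$ and vanish elsewhere. Then $g(s)=\sum_i\alpha_i\sigma(s-s_i)$, with $8n^2+3$ kinks satisfying $1/(5n)\le|s_i|\le e^{2n+1}$.

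Compact support gives $\sum\alpha_i=\sum\alpha_is_i=0$. With $z=x_1\neq0$, it follows that
$$|z|\,g(t/z)=\tfrac12\sum_i\alpha_i|t-s_iz|=\sum_i\alpha_i\,\sigma(t-s_iz).$$
The tent on $I_j$ has slopes $\pm1/(b_0\cosh r_j)$, and $\sqrt{1+s^2}\le2\cosh r_j$ on $I_j$. Hence $Z:=\sum_i|\alpha_i|\sqrt{1+s_i^2}\le Cn^3$.

So $f=|z|g(t/z)/Z$ has the form (1), with $w_i=-\operatorname{sign}(s_i)e_1$ and $c_i=1/|s_i|$. For large $n$ we have $\kappa\le e^{3n}$.

When $1\le|z|\le2$, the density of $t/z$ is at least $1/C$ on $[-2,2]$. This interval contains whole tents of total length at least one. Therefore $V\ge1/(Cn^6)$.

**The label is nearly uncorrelated with low-degree polynomials of $t$.** Let $\zeta_\ell(z,y)=\mathbb E[h_\ell(t)\mid z,y]$. We claim that
$$\mathbb E\zeta_\ell^2\le C\,3^\ell e^{-n}\qquad(\ell\ge1). \tag{13}$$

Fix $z\ne0$ and put $Q(s)=|z|\,h_\ell(zs)\varphi(zs)$, where $\varphi$ is the Gaussian density. For measurable $\psi$ with $|\psi|\le1$, parametrize both sides of each tent to get
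$$\mathbb E_t[\psi(g_\infty(t/z))h_\ell(t)]=\int_0^{b_0}\psi(1-b/b_0)\sum_jG_b(r_j)\,db, \tag{14}$$
where
$$G_b(r)=\cosh r\sum_\pm Q(\sinh r\pm b\cosh r).$$
Write $b=\tanh\theta$, use (12), and substitute $v=r\pm\theta$. Since $\cosh(v-\theta)+\cosh(v+\theta)=2\cosh\theta\cosh v$, we find
$$\int G_b=2\cosh^2\theta\int Q=0.$$

We now use the trapezoidal rule in the following form [21, Thm. 5.1]. Suppose that $G$ is analytic in $|\operatorname{Im}r|<a$, tends to zero uniformly at infinity there, and satisfies $\int|G(r+\mathrm i\nu)|dr\le K$ for $|\nu|<a$. Then
$$\Big|\frac1n\sum_jG(j/n)-\int G\Big|\le\frac{2K}{e^{2\pi an}-1}.$$

Mehler's formula gives $\sum_\ell2^{-\ell}|h_\ell(X+\mathrm iY)|^2=\frac2{\sqrt3}e^{X^2/3+Y^2}$. Hence
$$|(h_\ell\varphi)(X+\mathrm iY)|\le2^{\ell/2}e^{-X^2/3+Y^2}.$$
Take $X+\mathrm iY=z'\sinh(v+\mathrm i\nu)$ with $z'=z/\cosh\theta$ and $|\nu|\le1/4$. The exponent is at most $z^2/16-z'^2\sinh^2(v)/4$. Using $|\cosh(r+\mathrm i\nu)|\le\cosh r$ and the same substitution as above, the hypotheses hold for every real translate of $G_b$, with $a=1/4$ and $K=C2^{\ell/2}e^{z^2/16}$.

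Since $nb_0\le1/2$, the modulus of (14) is at most $C2^{\ell/2}e^{z^2/16}e^{-\pi n/2}$.

The functions $g$ and $g_\infty$ differ at $t/z$ only if $|z|\le C|t|e^{-2n}$. This event contributes at most $Ce^{-2n}\,\mathbb E|t\,h_\ell(t)|\le Ce^{-2n}$. For each $z$, choose $\psi$ so that $\psi(g(t/z))$ is the sign of $\zeta_\ell$. Averaging over $z$ gives
$$\mathbb E|\zeta_\ell|\le C2^{\ell/2}e^{-3n/2}.$$
Gaussian hypercontractivity gives $\mathbb E\zeta_\ell^4\le\mathbb Eh_\ell^4\le9^\ell$. Now (13) follows from $\mathbb E\zeta_\ell^2\le(\mathbb E|\zeta_\ell|)^{2/3}(\mathbb E\zeta_\ell^4)^{1/3}$.

**Statistical queries.** Set $\beta_0=0$ and $\beta_\ell=\mathbb E\zeta_\ell^2\le1$. The law of $(z,y)$ does not depend on $u$. Let $P_0$ give $(z,y)$ this law and make $x_\perp$ an independent Gaussian. For $\mu(A)>0$, define
$$\mathcal L_A=1+\sum_{\ell\ge1}\zeta_\ell(z,y)\,\mathbb E_{u\in A}h_\ell(u\cdot x).$$
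The terms are orthogonal in $L^2(P_0)$, and
$$\mathbb E_{P_0}(\mathcal L_A-1)^2=\mathbb E_{u,u'\in A}\sum_\ell\beta_\ell\rho^\ell.$$
This is finite by the first display in the proof of Lemma 4.

The measure $\mathcal L_AP_0$ equals the mixture $\mathbb E_{u\in A}P_u$. Indeed, for bounded $\psi$ and $\xi\perp e_1$, both give $\psi(z,y)e^{\mathrm i\xi\cdot x}$ the integral
$$e^{-|\xi|^2/2}\sum_{\ell\ge0}\frac{\mathbb E[\psi\zeta_\ell]}{\sqrt{\ell!}}\;\mathbb E_{u\in A}(\mathrm i\,\xi\cdot u)^\ell,\qquad\zeta_0=1.$$
Cauchy–Schwarz now gives (11) with $\phi_0=\mathbb E_{P_0}\phi$. By (13), $\sum_\ell\beta_\ell6^{-\ell}\le Ce^{-n}$. For large $n$, Lemma 4 applies with $\tau=e^{-n/3}$. ∎
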